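\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gloc}{\mathcal{G}^{\mathrm{loc}}}
\newcommand{\sloc}{\sim_{\mathrm{loc}}}
\newcommand{\dloc}{d_{\mathrm{loc}}}
\newcommand{\dacs}{d_{a.c.s.}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bfi}{\mathbf i}
\newcommand{\bfj}{\mathbf j}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfl}{\mathbf l}
\newcommand{\bfn}{\mathbf n}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bftheta}{{\boldsymbol\theta}}
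\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[GLT on domains of infinite measure]{The $*$-algebra of GLT sequences on domains of infinite measure and on general grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Adriani and Schiavoni-Piazza proved that the Generalized Locally Toeplitz (GLT) sequences over an open set of finite measure with negligible boundary form a $*$-algebra, isometric to a space of measurable functions and stable under pseudo-inversion when the symbol is almost everywhere non-zero. We extend these results to every measurable set of positive, possibly infinite, measure, discretized by a uniform grid truncated at arbitrary diverging radii. More generally, we treat every grid satisfying two explicit conditions, which are also necessary for such a calculus. In infinite measure, the a.c.s.\ distance is localized to bounded sets and the sequences obey a rank condition at infinity; on the grids of the finite-measure theory both changes are void. We show that, once all continuous coefficients are allowed, the distance has to be changed and some rank condition has to be imposed. As an application, we obtain a Weyl law for confining, possibly non-local, discrete operators on measurable domains.

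\medskip
\noindent\textit{Keywords:} Domains of infinite measure, GLT theory, Approximating class of sequences, Spectral distribution of matrix-sequences, Weyl law.

\section{Introduction}

Many differential and fractional equations are posed on the whole space, on a half-space or outside an obstacle. Their numerical treatment involves two simultaneous limits, since the mesh is refined while the computational box grows. This paper develops a symbol calculus for the resulting matrices.

On a hypercube, such a calculus is provided by the theory of Generalized Locally Toeplitz (GLT) sequences, which originates in \cite{Ti,S03,S06} and is presented in the books \cite{GS1,GS2}. Barbarino \cite{Ba17} showed that the GLT algebra, with the distance induced by approximating classes of sequences (a.c.s.), is isometric to the space of measurable functions. Bounded Peano--Jordan measurable domains are covered by the reduced GLT sequences, proposed in \cite{S03,S06} and developed in \cite{Ba22}, and rectangular matrices are treated in \cite{BGMS}. Approximation by matrices of smaller size was introduced in \cite{ASST}, with moving and unbounded domains in view.

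The closest work is that of Adriani and Schiavoni-Piazza \cite{AS}. For an open set $\Omega\subset\R^d$ with $\Ld(\Omega)<\infty$ and $\Ld(\partial\Omega)=0$, they construct the $*$-algebra $\G_\Omega$ of unbounded GLT sequences. They prove that it is stable under pseudo-inversion for almost everywhere non-zero symbols and that it is isometric to $L^0(\Omega\times[-\pi,\pi]^d)$ \cite[Theorems 1.1 and 1.2]{AS}. In \cite[Section 8(b)]{AS} they observe that the boundary hypothesis can be dropped on a fixed open set. They do not expect the finite measure hypothesis to be removable as it stands, and they suggest looking at non-uniform grids.

Here we remove the finite measure hypothesis, for uniform as well as graded grids, and we also drop openness. A \emph{grid} consists of finite index sets $\Lambda_n\subset\Z^d$, nodes $\xi_n(\bfi)\in\R^d$ and normalizing constants $\nu_n\to\infty$. It is \emph{admissible} for a measure $\mu$ if the nodes are distributed as $\mu$ and most nodes have their lattice neighbours nearby, and it is \emph{tight} if no mass escapes to infinity (Definition \ref{def:grid}). Symbols are measurable for $m=\mu\otimes(2\pi)^{-d}\mathrm d\bftheta$. The main example is the uniform grid over a measurable set $\Omega$ with $0<\Ld(\Omega)\le\infty$, truncated at any radii $R_n\to\infty$. There $\mu=\Ld|_\Omega$, the constant $\nu_n$ is the number of lattice points per unit volume, and the matrix size may be arbitrarily large compared with $\nu_n$.

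We write $P_{n,U}$ for the coordinate projection onto the nodes in a bounded set $U$ with $\mu(\partial U)=0$, and $\lim_U$ for the limit as $U$ increases to $\R^d$. Our class $\G$ (Definition \ref{def:main}) consists of the sequences that are GLT on each such $U$ and satisfy
\[
\lim_U\ \limsup_{n\to\infty}\ \nu_n^{-1}\rank(A_nP_{n,U}-P_{n,U}A_n)=0 .
\]

\begin{thm}\label{thm:A}
Let the grid be admissible for $\mu$. Then $\G$ contains the diagonal sampling sequences of all $\mu$-a.e.\ continuous Borel functions, whatever their growth, and the Toeplitz sequences of all trigonometric polynomials. If $\{A_n\}_n,\{B_n\}_n\in\G$ have symbols $f,g$ and $\alpha,\beta\in\C$, then
\begin{itemize}
\item[(i)] $\{A_n^*\}_n\in\G$, with symbol $\bar f$;
\item[(ii)] $\{\alpha A_n+\beta B_n\}_n\in\G$, with symbol $\alpha f+\beta g$;
\item[(iii)] $\{A_nB_n\}_n\in\G$, with symbol $fg$;
\item[(iv)] if $f\ne0$ a.e., then $\{A_n^\dagger\}_n\in\G$, with symbol $f^{-1}$. For general $f$, we have $\{A_n^\dagger\}_n\in\G$ if and only if
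\[
\lim_U\Big(\limsup_{n\to\infty}\nu_n^{-1}\rank(P_{n,U}A_nP_{n,U})-m(f\one_U\neq0)\Big)=0 .
\]
\end{itemize}
\end{thm}

Let $\dloc$ be the supremum of the a.c.s.\ distances between the compressions to bounded sets, and let $d_m$ be the distance of convergence in measure. Both may take the value $+\infty$.

\begin{thm}\label{thm:B}
Let the grid be admissible for $\mu$. The symbol map induces a $*$-isomorphism and a surjective isometry from $(\G,\dloc)$, modulo the sequences at distance zero from $0$, onto $(L^0(m),d_m)$. If the grid is tight, then $\dloc=\dacs$. In the setting of \cite{AS}, the grid is tight and $\G=\G_\Omega$, with the same symbols and distances.
\end{thm}

Thus Theorems 1.1 and 1.2 of \cite{AS} are special cases. Every measurable set of positive measure also carries tight graded grids (Example \ref{ex:graded}), for which no change of distance is needed. The next result explains the form taken by the theory on the other grids.

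\begin{thm}\label{thm:C}
\begin{itemize}
\item[(i)] A grid carries a symbol calculus that includes the sampling and shift sequences and describes singular values locally, in the sense of Theorem \ref{thm:nec}, if and only if it is admissible.
\item[(ii)] If the grid is admissible and $\mu$ has no atoms, the symbol map on $\G$ is isometric for $\dacs$ if and only if the grid is tight.
\item[(iii)] On an admissible grid, there is a largest $*$-algebra $\G^+$ of locally GLT sequences containing the sampling sequences of all continuous functions. It is described by an explicit rank condition and contains $\G$. On the half-line, it need not contain the inverses of its invertible elements with symbol $1$.
\end{itemize}
\end{thm}

On non-tight grids, we do not claim that $\G$ contains non-banded Toeplitz sequences. Those with bounded generating function belong to a second $*$-algebra $\G^b$, whose symbols are the functions bounded outside a set of finite measure. Our spectral results hold for all locally GLT sequences, and so they cover the sum of a non-local operator and an unbounded potential.

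Several of our tools are borrowed. The a.c.s.\ distance with an unnormalized trace is modelled on the measure topology for semifinite algebras \cite{Ne,FK}. Admissibility includes a F{\o}lner condition, whose role in Szeg\H{o}-type theorems, including its necessity, is known \cite{Be,NP}. The two rank conditions imitate properly supported pseudodifferential operators and quasidiagonal operators \cite{Ha}.

Section \ref{sec:prel} fixes the notation and Section \ref{sec:grids} introduces admissible grids. Section \ref{sec:core} treats symbols vanishing at infinity. Theorems \ref{thm:A} and \ref{thm:B} are proved in Section \ref{sec:main}, and Theorem \ref{thm:C} in Section \ref{sec:sharp}. Section \ref{sec:appl} contains the applications and Section \ref{sec:final} some open problems.

\section{Notation and preliminaries in asymptotic analysis}\label{sec:prel}

\subsection{The a.c.s.\ distance}
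Fix finite sets $\Lambda_n\subset\Z^d$ and positive numbers $\nu_n\to\infty$. Let $\mathcal M$ be the $*$-algebra of all sequences $A=\{A_n\}_n$ with $A_n\in\C^{\Lambda_n\times\Lambda_n}$. All operations, including the Moore--Penrose pseudo-inverse $A^\dagger$ and the commutator $[A,B]$, act term by term. For $s\ge0$, set
\[
\kappa_n(A,s):=\frac{\#\{j\mid\sigma_j(A_n)>s\}}{\nu_n},\qquad
p_n(A):=\inf_{s\ge0}\big(s+\kappa_n(A,s)\big),
\]
\[
\rho(A):=\limsup_{n\to\infty}p_n(A),\qquad \rk(A):=\limsup_{n\to\infty}\frac{\rank(A_n)}{\nu_n}.
\]
We put $\dacs(A,B):=\rho(A-B)$ and write $A\approx B$ if $\rho(A-B)=0$. For $\nu_n=\#\Lambda_n$, this is the distance used in \cite{Ba17,AS}. The Ky Fan inequalities read
\begin{equation}\label{eq:KF}
\max\{\kappa_n(A+B,s+t),\ \kappa_n(AB,st)\}\le\kappa_n(A,s)+\kappa_n(B,t).
\end{equation}
Hence $\rho$ is subadditive. It is invariant under adjoints, it does not increase under multiplication by contractions, and $\rho(\alpha A)\le\max(1,|\alpha|)\rho(A)$. Moreover,
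\begin{equation}\label{eq:bounds}
\rho(A)\le\min\Big\{\rk(A),\ \limsup_n\|A_n\|,\ 2\limsup_n\big(\|A_n\|_F^2/\nu_n\big)^{1/3}\Big\},
\end{equation}
the last bound being Chebyshev's inequality. If $\rho(A)<\delta$, then $\kappa_n(A,\delta)<\delta$ for large $n$.

\subsection{Sparsely unbounded matrix-sequences}
We call $A$ \emph{sparsely unbounded} (s.u.) if $\lim_{M\to\infty}\limsup_n\kappa_n(A,M)=0$. By \eqref{eq:KF}, these sequences form a $*$-algebra, which contains all norm-bounded sequences.

\begin{lem}\label{lem:prod}
If $A,B$ are s.u., $\rho(A^{(j)}-A)\to0$ and $\rho(B^{(j)}-B)\to0$, then $\rho(A^{(j)}B^{(j)}-AB)\to0$. In particular, if $A$ is s.u.\ and $Z\approx0$, then $AZ\approx ZA\approx0$.
\end{lem}
\begin{proof}
If $\rho(Y),\rho(Z)<\delta$, then \eqref{eq:KF} gives $\rho(YZ)\le\delta^2+2\delta$ and
\[
\rho(AZ)\le M\delta+\delta+\limsup_n\kappa_n(A,M)
\]
for every $M>0$, and similarly for $\rho(YB)$. Take $Y=A^{(j)}-A$ and $Z=B^{(j)}-B$, so that $A^{(j)}B^{(j)}-AB=YZ+YB+AZ$. Then let $j\to\infty$, $\delta\to0$ and $M\to\infty$, in this order.
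\end{proof}

\subsection{Measurable functions}
Let $\mu$ be a non-zero locally finite Borel measure on $\R^d$. Let $m:=\mu\otimes(2\pi)^{-d}\mathrm d\bftheta$ on $\R^d\times[-\pi,\pi]^d$, and let $L^0(m)$ be the algebra of complex measurable functions modulo equality a.e. Set
\[
p(f):=\inf_{s\ge0}\big(s+m(|f|>s)\big)\in[0,\infty],\qquad d_m(f,g):=p(f-g).
\]
This distance induces convergence in measure, and $p(f)\le2\|f\|_{L^2(m)}^{2/3}$. We have $p(f)<\infty$ if and only if $m(|f|>M)\to0$ as $M\to\infty$. For such functions, Lemma \ref{lem:prod} holds with $p$ in place of $\rho$, with the same proof.

\begin{lem}\label{lem:lsc}
Let $h_n:[0,\infty)\to[0,\infty]$ be non-increasing, with $\liminf_nh_n(s)\ge m(|f|>s)$ for all $s>0$. Then $\liminf_n\inf_{s\ge0}(s+h_n(s))\ge p(f)$.
\end{lem}
\begin{proof}
Assume that the left-hand side is a finite number $c$. Along a subsequence, there are $s_n\to s$ with $s_n+h_n(s_n)\to c$. For $s'>s$, we get $c\ge s+\liminf_n h_n(s')\ge s+m(|f|>s')$. Let $s'\downarrow s$.
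\end{proof}

\section{Admissible grids}\label{sec:grids}

A \emph{grid} is a sequence $(\Lambda_n,\xi_n,\nu_n)$, where $\xi_n:\Lambda_n\to\R^d$ assigns a node to each index. We set $\mu_n:=\nu_n^{-1}\sum_{\bfi\in\Lambda_n}\delta_{\xi_n(\bfi)}$. A bounded Borel set $U$ is \emph{regular} if $\mu(\partial U)=0$. Regular sets are directed by inclusion, and $\lim_U$ refers to this order. We fix regular open balls $U_1\subset U_2\subset\cdots$, centred at the origin, whose union is $\R^d$.

\begin{defn}\label{def:grid}
A grid is \emph{admissible} for $\mu$ if
\begin{itemize}
\item[(G1)] $\int a\,\mathrm d\mu_n\to\int a\,\mathrm d\mu$ for every $a\in C_c(\R^d)$;
\item[(G2)] for all $\bfk\in\Z^d$ and $R,\varepsilon>0$, only $o(\nu_n)$ indices $\bfi\in\Lambda_n$ with $|\xi_n(\bfi)|\le R$ satisfy either $\bfi+\bfk\notin\Lambda_n$ or $|\xi_n(\bfi+\bfk)-\xi_n(\bfi)|>\varepsilon$.
\end{itemize}
It is \emph{tight} if $\lim_{t\to\infty}\limsup_n\mu_n(\R^d\setminus U_t)=0$.
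\end{defn}

By (G1), $\mu_n(U)\to\mu(U)$ for regular $U$, and $\limsup_n\mu_n(K)\le\mu(K)$ for compact $K$. Hence an admissible grid is tight if and only if $\#\Lambda_n/\nu_n\to\mu(\R^d)<\infty$. In that case, one may replace $\nu_n$ by $\#\Lambda_n$ and $\mu$ by $\mu/\mu(\R^d)$.

Let $\bfn=\bfn(n)=(n_1,\dots,n_d)$ be multi-indices with $\min_ln_l\to\infty$. A grid is \emph{uniform} if $\xi_n(\bfi)=\bfi/\bfn$ and $\nu_n=N(\bfn):=n_1\cdots n_d$. We then define the cells $C_{n,\bfi}:=\prod_l\big(\frac{i_l-1}{n_l},\frac{i_l}{n_l}\big]$ and set $\Omega_n:=\bigcup_{\bfi\in\Lambda_n}C_{n,\bfi}$.

\begin{prop}\label{prop:uniform}
Let $\Omega\subset\R^d$ be measurable, with $0<\Ld(\Omega)\le\infty$. A uniform grid is admissible for $\mu=\Ld|_\Omega$ if and only if $\one_{\Omega_n}\to\one_\Omega$ in $L^1_{\mathrm{loc}}$. This holds, for any $R_n\to\infty$, if $\Lambda_n$ consists of the $\bfi$ with $|\bfi/\bfn|<R_n$ that satisfy
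\begin{itemize}
\item[(a)] $\Ld(C_{n,\bfi}\cap\Omega)>\frac12\Ld(C_{n,\bfi})$; or, when $\Omega$ is open,
\item[(b)] $\prod_l\big(\frac{i_l-1}{n_l},\frac{i_l+1}{n_l}\big)\subset\Omega$.
\end{itemize}
If $\Ld(\Omega)<\infty$, both grids are tight and $R_n=\infty$ is allowed.
\end{prop}
\begin{proof}
By uniform continuity, (G1) means that $\int_{\Omega_n}a\to\int_\Omega a$ for all $a\in C_c(\R^d)$, and hence, by density, for all $a\in L^1(\R^d)$. Testing with $\one_{K\cap\Omega}$ and $\one_{K\setminus\Omega}$, for compact $K$, we see that this is equivalent to $\one_{\Omega_n}\to\one_\Omega$ in $L^1_{\mathrm{loc}}$.

Assume this convergence. The cells with $\bfi\in\Lambda_n$ and $\bfi+\bfk\notin\Lambda_n$ fill the set $\Omega_n\setminus(\Omega_n-\bfk/\bfn)$. Its measure in any fixed ball tends to zero, by continuity of translations in $L^1_{\mathrm{loc}}$. Since $\bfk/\bfn\to0$, (G2) follows.

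For (a), let $u_n$ be the average of $\one_\Omega$ on each cell. Then $u_n\to\one_\Omega$ in $L^1_{\mathrm{loc}}$, and in $L^1$ if $\Ld(\Omega)<\infty$. It remains to note that $|\one_{\{u_n>1/2\}}-\one_\Omega|\le2|u_n-\one_\Omega|$. For (b), we have $\Omega_n\subset\Omega$, and each point of $\Omega$ lies in $\Omega_n$ for large $n$, so dominated convergence applies. In both cases, if $\Ld(\Omega)<\infty$, then $\#\Lambda_n/\nu_n=\Ld(\Omega_n)\to\Ld(\Omega)$.
\end{proof}

The grid of \cite{AS} is (b) with $R_n=\infty$.

\begin{exmp}[Graded grids]\label{ex:graded}
Let $\Omega$ be as above and let $G:(0,1)^d\to\R^d$ be a $C^1$ diffeomorphism. Take $\Lambda_n$ from Proposition \ref{prop:uniform}(a) for the set $G^{-1}(\Omega)$, take $\nu_n=N(\bfn)$, and let $\xi_n(\bfi)$ be the image under $G$ of the centre of $C_{n,\bfi}$. Since $G$ is proper and uniformly continuous on compact sets, this grid is admissible and tight for the finite measure $\mu=|\det DG^{-1}|\,\Ld|_\Omega$. The symbols are again all measurable functions on $\Omega\times[-\pi,\pi]^d$.
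\end{exmp}

From now on, except in Theorem \ref{thm:nec}, the grid is admissible for $\mu$.

\section{GLT sequences with symbols vanishing at infinity}\label{sec:core}

For $a:\R^d\to\C$, and for $\phi\in L^1([-\pi,\pi]^d)$ with Fourier coefficients $\phi_\bfk$, define
\[
D_n(a):=\diag_{\bfi\in\Lambda_n}a(\xi_n(\bfi)),\qquad T_n(\phi):=[\phi_{\bfi-\bfj}]_{\bfi,\bfj\in\Lambda_n}.
\]
We denote the corresponding sequences by $D(a)$ and $T(\phi)$. We set $S_\bfk:=T(e^{\iu\bfk\cdot\bftheta})$, $P_U:=D(\one_U)$ and $P_t:=P_{U_t}$. Let $\mathcal P$ be the $*$-algebra of finite sums $g=\sum_\bfk a_\bfk(\bfx)e^{\iu\bfk\cdot\bftheta}$ with $a_\bfk\in C_c(\R^d)$, and put $\Op(g):=\sum_\bfk D(a_\bfk)S_\bfk$. The matrices $\Op_n(g)$ are uniformly bounded and, by (G1), have rank $O(\nu_n)$.

\begin{lem}\label{lem:op}
For $g,h\in\mathcal P$, we have $\nu_n^{-1}\tr\Op_n(g)\to\int g\,\mathrm dm$ and
\[
\|\Op_n(g)\Op_n(h)-\Op_n(gh)\|_F^2+\|\Op_n(g)^*-\Op_n(\bar g)\|_F^2=o(\nu_n).
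\]
\end{lem}
\begin{proof}
The first claim is (G1) for $a_{\mathbf0}$. Row $\bfi$ of $D(a)S_\bfk D(b)S_\bfl-D(ab)S_{\bfk+\bfl}$ has at most one non-zero entry, namely
\[
a(\xi_n(\bfi))\big(b(\xi_n(\bfi-\bfk))-b(\xi_n(\bfi))\big),
\]
where $b(\xi_n(\bfi-\bfk))$ is read as $0$ if $\bfi-\bfk\notin\Lambda_n$. By (G1), (G2) and the uniform continuity of $b$, the squared moduli of these entries sum to $o(\nu_n)$.

Next, $(D(a)S_\bfk)^*-D(\bar a)S_{-\bfk}$ is the adjoint of $[D(a),S_\bfk]$, whose non-zero entries are of the form $a(\xi_n(\bfi))-a(\xi_n(\bfi-\bfk))$. One of the two nodes lies in the support of $a$, so the same argument applies, using (G2) for $\pm\bfk$.
\end{proof}

\begin{defn}\label{def:core}
For $A\in\mathcal M$ and $f\in L^0(m)$, we write $A\sim_0f$ if there are $g_j\in\mathcal P$ with $p(f-g_j)\to0$ and $\rho(A-\Op(g_j))\to0$. The set of such $A$ is denoted by $\G^0$.
\end{defn}

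Note that $A\sim_0f$ forces $m(|f|>s)<\infty$ for every $s>0$.

\begin{thm}\label{thm:core}
\begin{itemize}
\item[(i)] If $A\sim_0f$, then for every $s>0$,
\[
m(|f|>s)\le\liminf_n\kappa_n(A,s)\le\limsup_n\kappa_n(A,s)\le m(|f|\ge s).
\]
Moreover, $A$ is s.u.\ and $\rho(A)=p(f)$.
\item[(ii)] If $A\sim_0f$ and $B\sim_0g$, then $A^*\sim_0\bar f$, $\alpha A+\beta B\sim_0\alpha f+\beta g$, $AB\sim_0fg$ and $\rho(A-B)=p(f-g)$.
\item[(iii)] If $A^{(j)}\sim_0f_j$, $\rho(A-A^{(j)})\to0$ and $p(f-f_j)\to0$, then $A\sim_0f$.
\item[(iv)] If $a$ is Borel and continuous at $\mu$-a.e.\ point, and $U$ is regular, then $D(a)P_U\sim_0a\one_U$. In particular, $P_U\sim_0\one_U$.
\end{itemize}
\end{thm}
\begin{proof}
(i) First let $B=\Op(g)$ with $g\in\mathcal P$, and let $r\ge1$. By Lemma \ref{lem:op}, the matrix $(B_n^*B_n)^r-\Op_n(|g|^{2r})$ has Frobenius norm $o(\nu_n^{1/2})$. Its rank is $O(\nu_n)$, so its trace is $o(\nu_n)$. Therefore
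\[
\nu_n^{-1}\sum_j\sigma_j(B_n)^{2r}\to\int|g|^{2r}\,\mathrm dm .
\]
The measures $\nu_n^{-1}\sum_j\sigma_j(B_n)^2\,\delta_{\sigma_j(B_n)^2}$ are supported in a fixed compact interval. By convergence of all moments, they converge weakly to the image of $|g|^2m$ under $|g|^2$. Testing with the bounded semicontinuous functions $t^{-1}\one_{\{t>s^2\}}$ and $t^{-1}\one_{\{t\ge s^2\}}$ gives the inequalities for $B$.

In general, given $0<\delta<s/2$, choose $g$ with $\rho(A-B)<\delta$ and $p(f-g)<\delta$. By \eqref{eq:KF},
\begin{align*}
\limsup_n\kappa_n(A,s)&\le m(|g|\ge s-\delta)+\delta\le m(|f|\ge s-2\delta)+2\delta,\\
\liminf_n\kappa_n(A,s)&\ge m(|g|>s+\delta)-\delta\ge m(|f|>s+2\delta)-2\delta,
\end{align*}
and we let $\delta\to0$. The upper bound shows that $A$ is s.u.\ and that $\rho(A)\le s'+m(|f|>s)$ whenever $s'>s\ge0$. Thus $\rho(A)\le p(f)$. The lower bound and Lemma \ref{lem:lsc} give $\rho(A)\ge p(f)$.

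(ii) The map $\Op$ is linear and, by Lemma \ref{lem:op} and \eqref{eq:bounds}, it respects products and adjoints up to $\approx$. Pass to the limit, using Lemma \ref{lem:prod} for sequences and for functions. The last identity is (i) applied to $A-B$.

(iii) This follows from the triangle inequality.

(iv) Put $a'=a\one_U$, which is continuous at $\mu$-a.e.\ point. By Lusin's theorem, there is $b\in C_c(\R^d)$ with $\mu(a'\ne b)<\delta$. The set $E=\{|a'-b|\ge\delta\}$ is bounded, and $a'$ is discontinuous at each point of $\overline E\setminus E$. Hence $\limsup_n\mu_n(E)\le\mu(\overline E)<\delta$. So $\rho(D(a')-D(b))\le2\delta$ and $p(a'-b)\le\delta$, with $\delta>0$ arbitrary.
\end{proof}

\section{The algebra of GLT sequences on an admissible grid}\label{sec:main}

\subsection{Definition and uniqueness of the symbol}

\begin{defn}\label{def:main}
A sequence $A\in\mathcal M$ is called
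\begin{itemize}
\item \emph{locally GLT} with symbol $f\in L^0(m)$, written $A\sloc f$, if $AP_U\sim_0f\one_U$ and $P_UA\sim_0f\one_U$ for every regular $U$;
\item \emph{decoupled} if $\lim_U\gamma_U(A)=0$, where $\gamma_U(A):=\rk([A,P_U])$;
\item \emph{proper} if, for every regular $U$, both $\rk((I-P_t)AP_U)$ and $\rk((I-P_t)A^*P_U)$ tend to $0$ as $t\to\infty$.
\end{itemize}
We denote by $\Gloc$ the set of locally GLT sequences, and by $\G$, $\G^+$ and $\G^b$ its subsets of decoupled, proper and s.u.\ sequences, respectively.
\end{defn}

By Theorem \ref{thm:core}(ii), the symbol is unique. Moreover, $\Gloc$ is a vector space closed under adjoints, the symbol respects these operations, and $A\sim_0f$ implies $A\sloc f$.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(i)] Every decoupled sequence is proper.
\item[(ii)] If $A$ is proper and $P_tAP_t\sim_0f\one_{U_t}$ for all $t$, then $A\sloc f$.
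\item[(iii)] Suppose that, for all $R,\varepsilon>0$, only $o(\nu_n)$ non-zero entries $(\bfi,\bfj)$ of $A_n$ satisfy both $\min(|\xi_n(\bfi)|,|\xi_n(\bfj)|)\le R$ and $|\xi_n(\bfi)-\xi_n(\bfj)|>\varepsilon$. Then $\gamma_U(A)=0$ for every regular $U$.
\end{itemize}
\end{lem}
\begin{proof}
(i) For $U\subset U_t$, we have $(I-P_t)AP_U=[A,P_t]P_U$. Also, $\gamma_{U_t}(A^*)=\gamma_{U_t}(A)$.

(ii) For $U\subset U_t$, write $AP_U=(P_tAP_t)P_U+(I-P_t)AP_U$. The first term is $\sim_0f\one_U$, and $\rk$ of the second tends to zero. Apply Theorem \ref{thm:core}(iii), and argue in the same way for $A^*$.

(iii) A non-zero entry of $[A_n,P_{n,U}]$ joins a node in $U$ to a node outside $U$. Apart from $o(\nu_n)$ entries, these nodes are at distance at most $\varepsilon$, so both lie in the compact set $K_\varepsilon=\{\dist(\cdot,\partial U)\le\varepsilon\}$. Thus $\gamma_U(A)\le\mu(K_\varepsilon)$, which tends to $\mu(\partial U)=0$ as $\varepsilon\to0$.
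\end{proof}

\begin{exmp}\label{ex:gen}
If $a$ is Borel and continuous at $\mu$-a.e.\ point, then $D(a)\in\G$, with symbol $a$, by Theorem \ref{thm:core}(iv). Choosing $b\in C_c(\R^d)$ equal to $1$ on $U$, we get $P_US_\bfk=P_UD(b)S_\bfk\sim_0e^{\iu\bfk\cdot\bftheta}\one_U$, and $S_\bfk P_U=(P_US_{-\bfk})^*$. By (G2), Lemma \ref{lem:basic}(iii) applies to every sequence of fixed bandwidth. Hence $T(\phi)\in\G$, with symbol $\phi$, for every trigonometric polynomial $\phi$.
\end{exmp}

\subsection{Algebra properties}

\begin{thm}\label{thm:alg}
The classes $\G$, $\G^+$ and $\G^b$ are unital $*$-algebras. On each of them, the symbol map is a morphism of $*$-algebras.
\end{thm}
\begin{proof}
Only products need attention. Let $A\sloc f$ and $B\sloc g$. By taking adjoints, it suffices to consider the factor $P_U$ on the right.

If $A,B$ are proper and $U\subset U_t$, write
\[
ABP_U=(AP_t)(BP_U)+A(I-P_t)BP_U .
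\]
The first term is $\sim_0fg\one_U$, and $\rk$ of the second tends to zero as $t\to\infty$. So $ABP_U\sim_0fg\one_U$. The same identity gives
\[
\rk((I-P_r)ABP_U)\le\rk((I-P_r)AP_t)+\rk((I-P_t)BP_U).
\]
Letting $r\to\infty$ and then $t\to\infty$ shows that $AB$ is proper. If $A,B$ are decoupled, then so is $AB$, because $\gamma_U(AB)\le\gamma_U(A)+\gamma_U(B)$.

If $A,B$ are s.u., then so is $AB$. Since $BP_U\approx P_UBP_U$, Lemma \ref{lem:prod} gives $ABP_U\approx(AP_U)(BP_U)\sim_0fg\one_U$.
\end{proof}

\begin{prop}\label{prop:surj}
Every $f\in L^0(m)$ is the symbol of an element of $\G$. It is the symbol of an element of $\G^b$ if and only if $p(f)<\infty$.
\end{prop}
\begin{proof}
\noindent\textbf{Step 1.} By truncating $f$ and using the density of $\mathcal P$ in $L^2(m)$, choose $g_j\in\mathcal P$ with $p((f-g_j)\one_{U_j})\le2^{-j}$. Let $B^{(j)}$ be obtained from $\Op(g_j)$ by setting to zero the entries that join nodes at distance greater than $1/j$. By (G2), only $o(\nu_n)$ rows change, so $B^{(j)}\sim_0g_j$. For $t\le l\le j$, Theorem \ref{thm:core} gives
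\[
\rho\big(P_t(B^{(j)}-B^{(l)})P_t\big)=p((g_j-g_l)\one_{U_t})\le2^{1-l}.
\]
Choose integers $q_1<q_2<\cdots$ such that $p_n(P_t(B^{(j)}-B^{(l)})P_t)\le2^{2-l}$ whenever $n\ge q_j$ and $t\le l\le j$. Define $A_n:=B_n^{(j)}$ for $q_j\le n<q_{j+1}$, and $A_n:=0$ for $n<q_1$.

Then $\rho(P_t(A-B^{(l)})P_t)\le2^{2-l}$ for all $l\ge t$. Letting $l\to\infty$, we obtain $P_tAP_t\sim_0f\one_{U_t}$. By Lemma \ref{lem:basic}, $A$ is decoupled and $A\sloc f$.

\noindent\textbf{Step 2.} Suppose that $p(f)<\infty$. By Theorem \ref{thm:core}(i), we can let $t(n)\to\infty$ so slowly that $A'_n:=P_{n,U_{t(n)}}A_nP_{n,U_{t(n)}}$ satisfies, for large $n$,
\[
\kappa_n(A',M)\le m(|f|\ge M)+1/t(n)\qquad\text{for }M=1,\dots,t(n).
\]
Then $A'$ is s.u. For regular $U$ and large $n$, the matrix $A'_nP_{n,U}-P_{n,U}A_nP_{n,U}$ is a projection times $A_nP_{n,U}-P_{n,U}A_nP_{n,U}$. Hence $A'P_U\approx P_UAP_U$, and likewise $P_UA'\approx P_UAP_U$. So $A'\sloc f$.

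Conversely, if $B\in\G^b$ has symbol $f$, then $m(|f|\one_U>M)\le\limsup_n\kappa_n(B,M)$ for all regular $U$. Thus $p(f)<\infty$.
\end{proof}

In particular, for every $h\in L^0(m)$ and every regular $U$, there is a sequence $Q=P_UQP_U$ with $Q\sim_0h\one_U$.

\begin{lem}\label{lem:inv}
If $A\sloc f$, $f\ne0$ a.e., and $A^\dagger$ is s.u., then $A^\dagger\sloc f^{-1}$.
\end{lem}
\begin{proof}
Take $Q=P_UQP_U\sim_0f^{-1}\one_U$. Then $AQ=(AP_U)Q\approx P_U$, and similarly $QA\approx P_U$. For the orthogonal projections $E=A^\dagger A$, we get $P_U(I-E)\approx QA(I-E)=0$. Taking adjoints and multiplying by $Q$ gives $(I-E)Q\approx0$. By Lemma \ref{lem:prod},
\[
A^\dagger P_U\approx A^\dagger AQ=EQ\approx Q .
\]
The same argument applies to $A^*$.
\end{proof}

For $A\in\G$, the pseudo-inverse is in general not s.u., since we have no control on its singular values at infinity. This is where decoupling is used. Let $f^\dagger$ equal $1/f$ where $f\neq0$, and $0$ elsewhere.

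\begin{thm}\label{thm:pinv}
Let $A\in\G$ have symbol $f$. For regular $W$, set
\[
e_W:=\rk(P_WAP_W)-m(f\one_W\ne0).
\]
Then $A^\dagger\in\G$ if and only if $\lim_We_W=0$, and in this case its symbol is $f^\dagger$. The condition holds whenever $f\ne0$ a.e.
\end{thm}
\begin{proof}
By Theorem \ref{thm:core}(i), $e_W\ge0$. If $f\neq0$ a.e., then $m(f\one_W\ne0)=\mu(W)=\rk(P_W)$, so $e_W=0$.

\noindent\textbf{Step 1.} We prove that $A^\dagger$ is always decoupled. For matrices $X$ and $Y=X+H$, Wedin's identity \cite{We} states that
\[
Y^\dagger-X^\dagger=-Y^\dagger HX^\dagger+Y^\dagger (Y^{\dagger})^*H^*(I-XX^\dagger)+(I-Y^\dagger Y)H^*(X^{\dagger})^*X^\dagger .
\]
Hence $\rank(Y^\dagger-X^\dagger)\le3\rank(Y-X)$. Put
\[
B:=P_WAP_W,\qquad \tilde A:=B+(I-P_W)A(I-P_W).
\]
Since $A-\tilde A=[A,P_W](2P_W-I)$, we have
\begin{equation}\label{eq:wedin}
\rk(A-\tilde A)=\gamma_W(A),\qquad \rk(A^\dagger-\tilde A^\dagger)\le3\gamma_W(A).
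\end{equation}
The block diagonal sequence $\tilde A^\dagger$ commutes with $P_W$, and $P_W\tilde A^\dagger P_W=B^\dagger$. Therefore $\gamma_W(A^\dagger)\le6\gamma_W(A)$.

\noindent\textbf{Step 2.} We prove sufficiency. For $\eta>0$, the sequence $B^*B+\eta I$ is locally GLT with norm-bounded inverse. Since $B^*=P_WB^*$, Lemma \ref{lem:inv} yields
\[
C:=(B^*B+\eta I)^{-1}B^*\sim_0h_\eta:=\frac{\bar f\,\one_W}{|f|^2+\eta}.
\]
The non-zero singular values of $B_n^\dagger-C_n$ are the numbers $\eta/(\sigma(\sigma^2+\eta))$, where $\sigma$ runs over the non-zero singular values of $B_n$. So, for $s>0$,
\begin{align*}
\rho(B^\dagger-C)&\le\eta s^{-3}+\rk(B)-\liminf_n\kappa_n(B,s)\\
&\le\eta s^{-3}+e_W+m(0<|f|\one_W\le s).
\end{align*}
Take $Q\sim_0f^\dagger\one_W$. As $\eta\to0$, we have $h_\eta\to f^\dagger\one_W$ pointwise, and $\mu(W)<\infty$, so $\rho(C-Q)\to0$. Letting $\eta\to0$ and then $s\to0$, we obtain $\rho(B^\dagger-Q)\le e_W$. For $W\supset U_t$, it follows from \eqref{eq:wedin} that
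\[
\rho(P_tA^\dagger P_t-P_tQP_t)\le e_W+3\gamma_W(A),\qquad P_tQP_t\sim_0f^\dagger\one_{U_t}.
\]
If $\lim_We_W=0$, Theorem \ref{thm:core}(iii) gives $P_tA^\dagger P_t\sim_0f^\dagger\one_{U_t}$. By Step 1 and Lemma \ref{lem:basic}, $A^\dagger\in\G$, with symbol $f^\dagger$.

\noindent\textbf{Step 3.} We prove necessity. If $A^\dagger\in\G$ has symbol $g$, the Penrose equations give $fgf=f$ and $gfg=g$, so $g=f^\dagger$. Thus $E:=A^\dagger A\sloc\one_{\{f\ne0\}}$. The orthogonal projection $B_n^\dagger B_n$ has the same rank as $B_n$, and $B^\dagger B=P_W\tilde A^\dagger\tilde AP_W$. By \eqref{eq:wedin}, $\rk(B^\dagger B-P_WEP_W)\le4\gamma_W(A)$. Hence
\[
\rk(B)=\limsup_n\kappa_n(B^\dagger B,\tfrac12)\le\limsup_n\kappa_n(P_WEP_W,\tfrac12)+4\gamma_W(A).
\]
By Theorem \ref{thm:core}(i), this gives $e_W\le4\gamma_W(A)$, which tends to zero.
\end{proof}

Example \ref{ex:gen} and Theorems \ref{thm:alg} and \ref{thm:pinv} prove Theorem \ref{thm:A}.

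\subsection{Equivalence with measurable functions}
For $A,B\in\mathcal M$, define
\[
\dloc(A,B):=\sup_{U\text{ regular}}\rho\big(P_U(A-B)P_U\big)=\lim_{t\to\infty}\rho\big(P_t(A-B)P_t\big).
\]

\begin{thm}\label{thm:iso}
If $A\sloc f$ and $B\sloc g$, then $\dloc(A,B)=d_m(f,g)$. Consequently, modulo the sequences at distance zero from $0$, the symbol map is an isometric $*$-isomorphism of each of $\G$ and $\G^+$ onto $L^0(m)$, and of $\G^b$ onto $\{f\mid p(f)<\infty\}$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:core}(ii), $\rho(P_t(A-B)P_t)=p((f-g)\one_{U_t})\le p(f-g)$. By monotone convergence and Lemma \ref{lem:lsc}, these numbers converge to $p(f-g)$. In particular, the sequences at distance zero from $0$ form the kernel of the symbol map. The rest follows from Theorem \ref{thm:alg} and Proposition \ref{prop:surj}.
\end{proof}

\begin{prop}\label{prop:tight}
If the grid is tight, then $\dloc=\dacs$ and $\G^0=\G=\G^+=\G^b=\Gloc$. In the setting of \cite{AS}, this algebra is $\G_\Omega$.
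\end{prop}
\begin{proof}
For every $A\in\mathcal M$, both $\rk(A-P_UAP_U)$ and $\gamma_U(A)$ are at most $2\rk(I-P_U)=2\mu(\R^d\setminus U)$, which tends to zero. Hence $\dloc=\dacs$ and every sequence is decoupled. If $A\sloc f$, then $\rho(A-P_tAP_t)\to0$ and $p(f-f\one_{U_t})\to0$. So $A\sim_0f$, and in particular $A$ is s.u.

Now let $\Omega$ be open, of finite measure and with negligible boundary. Take the grid of Proposition \ref{prop:uniform}(b) with $R_n=\infty$, normalized by $\nu_n=\#\Lambda_n$. Then $\dacs$ and $d_m$ are the distances of \cite{AS}.

Let $g\in\mathcal P$. The restriction of $\Op(g)$ to a member of a regular exhaustion of $\Omega$ is also the restriction of the classical GLT sequence $\sum_\bfk D(a_\bfk)T(e^{\iu\bfk\cdot\bftheta})$ on a hypercube. By \cite[Remark 5.2, Lemma 6.3 and Definition 6.4]{AS}, it follows that $\Op(g)\in\G_\Omega$, with symbol $g$. By \cite[Theorems 6.12 and 6.16]{AS}, $\G_\Omega$ is a.c.s.\ closed and its symbol map is isometric. Closedness gives $\G^0\subset\G_\Omega$, with the same symbols. Since $\mathcal P$ is dense in $L^0(m)$, the isometry gives the reverse inclusion.
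\end{proof}

This completes the proof of Theorem \ref{thm:B}. It also shows that $\G_\Omega$ is the a.c.s.\ closure of the algebra generated by sampling and banded Toeplitz sequences, a description of the kind sought in \cite[Section 8(a)]{AS}.

\section{Necessity of the assumptions}\label{sec:sharp}

The following three theorems and Example \ref{ex:half} prove Theorem \ref{thm:C}.

\begin{thm}\label{thm:nec}
An arbitrary grid is admissible for $\mu$ if and only if there are a subalgebra $\mathcal A\subset\mathcal M$ and an algebra morphism $\Phi:\mathcal A\to L^0(m)$ such that
\begin{itemize}
\item[(a)] for all $a\in C_c(\R^d)$ and $\bfk\in\Z^d$, the sequences $D(a)$ and $S_\bfk$ belong to $\mathcal A$, with $\Phi(D(a))=a$ and $\Phi(S_\bfk)=e^{\iu\bfk\cdot\bftheta}$;
\item[(b)] for all $A\in\mathcal A$, $a\in C_c(\R^d)$ and $F\in C_c((0,\infty))$, extended by $F(0)=0$,
\[
\frac1{\nu_n}\sum_jF\big(\sigma_j(D_n(a)A_n)\big)\to\int F(|a\,\Phi(A)|)\,\mathrm dm .
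\]
\end{itemize}
\end{thm}
\begin{proof}
If the grid is admissible, take $\mathcal A=\G$. Indeed, $D(a)A\sim_0a\Phi(A)$, so (b) follows from Theorem \ref{thm:core}(i).

Conversely, (b) with $A=S_{\mathbf 0}=I$ gives $\int F(a)\,\mathrm d\mu_n\to\int F(a)\,\mathrm d\mu$ for $a\ge0$. Taking $a=1$ on a compact set $K$, and $F\ge0$ with $F(1)=1$, we see that $\mu_n(K)$ is bounded. Approximating the identity function uniformly on $[0,\max a]$ by functions $F$ then yields (G1).

For (G2), cover the ball $\{|\bfx|\le R\}$ by finitely many balls $B(\bfy,\varepsilon/4)$. For each of them, take $a\in C_c(B(\bfy,\varepsilon/2))$ equal to $1$ on $B(\bfy,\varepsilon/4)$. The sequence $A=S_{-\bfk}D(a)S_\bfk-D(a)$ has $\Phi(A)=0$. The matrix $D_n(a)A_n$ is diagonal, and its entry equals $-1$ at every $\bfi$ such that $\xi_n(\bfi)\in B(\bfy,\varepsilon/4)$ and either $\bfi+\bfk\notin\Lambda_n$ or $|\xi_n(\bfi+\bfk)-\xi_n(\bfi)|>\varepsilon$. By (b), there are $o(\nu_n)$ such indices.
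\end{proof}

\begin{thm}\label{thm:global}
If $\mu$ has no atoms and the grid is not tight, there is a continuous function $a:\R^d\to[0,1]$ with $\dacs(D(a),0)>d_m(a,0)$.
\end{thm}
\begin{proof}
There are $c\in(0,1)$ and integers $q_1<q_2<\cdots$ with $\mu_{q_t}(\R^d\setminus U_t)\ge c$ for all $t$. Let $E$ be the union over $t$ of the nodes of the $q_t$-th grid lying outside $U_t$. Each bounded set contains finitely many points of $E$, so $E$ is closed and $\mu(E)=0$. Choose an open set $O\supset E$ with $\mu(O)<c$, and a continuous $a:\R^d\to[0,1]$ equal to $1$ on $E$ and to $0$ outside $O$. Then $p(a)<c$, whereas $p_{q_t}(D(a))\ge c$ for every $t$.
\end{proof}

The obstruction involves only a sampling sequence. So no other choice of algebra containing these sequences can restore the isometry for $\dacs$.

\begin{thm}\label{thm:max}
Every $*$-subalgebra of $\mathcal M$ that is contained in $\Gloc$ and contains $D(a)$ for all continuous $a$ is contained in $\G^+$.
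\end{thm}
\begin{proof}
Suppose that an element $A$ is not proper. Replacing $A$ by $A^*$ if needed, we find a regular set $U$, a number $c>0$ and integers $q_1<q_2<\cdots$ such that
\[
Y_t:=(I-P_{q_t,U_t})A_{q_t}P_{q_t,U}
\]
has rank at least $c\nu_{q_t}$ for every $t$. Let $s_t$ be the smallest non-zero singular value of $Y_t$. Since each bounded set is contained in all but finitely many $U_t$, there is a continuous function $a$ with $a\ge2t/s_t$ outside $U_t$, for every $t$. For all vectors $v$,
\[
\|D_{q_t}(a)A_{q_t}P_{q_t,U}v\|\ge(2t/s_t)\|Y_tv\| .
\]
By the min-max principle, $\kappa_{q_t}(D(a)AP_U,t)\ge c$, so $D(a)AP_U$ is not s.u. But $D(a)A\in\Gloc$, which contradicts Theorem \ref{thm:core}(i).
\end{proof}

\begin{exmp}\label{ex:half}
On $\Omega=(0,\infty)$, take $\Lambda_n=\{1,\dots,n^2\}$, $\xi_n(i)=i/n$ and $\nu_n=n$. Let $J_n=[\delta_{i-j,n}]_{i,j\in\Lambda_n}$ be the shift by one unit of length, and let $A_n=I-n^{-1}J_n$. Then $A\approx I$ and $A$ is proper, so $A\in\G^+$, with symbol $1$. However, $A_n^{-1}=\sum_{r\ge0}n^{-r}J_n^r$. For $r<n$, its block from the nodes in $(0,1]$ to those in $(r,r+1]$ is $n^{-r}I$. Hence $\rk((I-P_t)A^{-1}P_{(0,1]})=1$ for all $t$, and $A^{-1}\notin\G^+$.

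In particular, although $A\approx I$, no algebra as in Theorem \ref{thm:max} contains both $A$ and $A^{-1}$. So $\G$ is not stable under perturbations $Z\approx0$ on this grid, and this cannot be avoided.
\end{exmp}

\section{Applications}\label{sec:appl}

\subsection{Toeplitz sequences and local spectral distribution}

\begin{prop}\label{prop:toep}
If $\phi\in L^2([-\pi,\pi]^d)$, then $T(\phi)\sloc\phi$. If $\phi$ is bounded, then $T(\phi)\in\G^b$.
\end{prop}
\begin{proof}
For a trigonometric polynomial $\psi$, summing over columns gives
\[
\|T_n(\phi-\psi)P_{n,U}\|_F^2\le\nu_n\,\mu_n(U)\sum_\bfk|\phi_\bfk-\psi_\bfk|^2 .
\]
Let $\psi\to\phi$ in $L^2$, and use \eqref{eq:bounds}, Example \ref{ex:gen} and Theorem \ref{thm:core}(iii). The same applies to $T(\phi)^*=T(\bar\phi)$. Finally, $\|T_n(\phi)\|\le\|\phi\|_\infty$.
\end{proof}

\begin{thm}\label{thm:dist}
Let $A\sloc f$, let $U$ be regular and let $F\in C_c(\R)$. Then, with $|A_n|=(A_n^*A_n)^{1/2}$,
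\[
\nu_n^{-1}\tr\big(P_{n,U}F(|A_n|)\big)\to\int\one_U\,F(|f|)\,\mathrm dm .
\]
If every $A_n$ is Hermitian, the same holds with $A_n$ and $f$ in place of $|A_n|$ and $|f|$.
\end{thm}
\begin{proof}
In the Hermitian case, $f$ is real, and Lemma \ref{lem:inv} gives $R:=(A-\iu I)^{-1}\sloc(f-\iu)^{-1}$.

For singular values, put $R:=(I+A^*A)^{-1}$ and $h:=(1+|f|^2)^{-1}$. Take $X=P_UXP_U\sim_0h\one_U$ and $Y=P_UYP_U\sim_0fh\one_U$. Then $AX\approx Y$ and $X+A^*Y\approx P_U$. Since $R$ and $RA^*$ are sequences of contractions,
\[
X=RX+RA^*(AX)\approx R(X+A^*Y)\approx RP_U .
\]
This holds for every regular $U$, and $R=R^*$, so $R\sloc h$.

In both cases $R\in\G^b$. By the Stone--Weierstrass theorem, $F(A_n)$, respectively $F(|A_n|)$, is approximated in norm, uniformly in $n$, by polynomials in $R_n$ and $R_n^*$, and the symbols converge uniformly. By Theorem \ref{thm:core}(iii), the compression $H$ of this sequence by $P_U$ satisfies $H\sim_0F(f)\one_U$, respectively $H\sim_0F(|f|)\one_U$.

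We may assume $F\ge0$. Then $H_n$ is positive semidefinite, $\nu_n^{-1}\tr H_n=\int_0^{\max F}\kappa_n(H,s)\,\mathrm ds$ and $\kappa_n(H,s)\le\mu_n(U)$. Theorem \ref{thm:core}(i) and dominated convergence conclude the proof.
\end{proof}

On a tight grid, letting $U$ increase gives the usual singular value and eigenvalue distributions.

\subsection{A Weyl law in infinite measure}
For Hermitian $A$, let $\beta_n(A,\lambda)$ be the number of eigenvalues of $A_n$ in $(-\infty,\lambda]$, divided by $\nu_n$. Under a confinement assumption, the local distribution determines this global count.

\begin{thm}\label{thm:weyl}
Let $A\sloc f$ be Hermitian. Suppose that, for some regular $U$ and some $\lambda_0\in\R$, the matrices $(I-P_{n,U})(A_n-\lambda_0I)(I-P_{n,U})$ are positive semidefinite. Then, for every $\lambda<\lambda_0$,
\[
m(f<\lambda)\le\liminf_n\beta_n(A,\lambda)\le\limsup_n\beta_n(A,\lambda)\le m(f\le\lambda)<\infty .
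\]
\end{thm}
\begin{proof}
Let $W\supset U$ be regular and let $\tilde A=P_WAP_W+(I-P_W)A(I-P_W)$. Since $AP_W\approx P_WAP_W\approx P_WA$, we have $A\approx\tilde A$, and so $\tilde A\sloc f$. Fix $0<\delta<\lambda_0-\lambda$. For large $n$, the matrix $A_n-\tilde A_n$ is the sum of two Hermitian matrices, one of norm at most $\delta$ and one of rank at most $\delta\nu_n$. By Weyl's inequalities,
\[
\beta_n(\tilde A,\lambda-\delta)-\delta\le\beta_n(A,\lambda)\le\beta_n(\tilde A,\lambda+\delta)+\delta .
\]
The eigenvalues of $\tilde A_n$ below $\lambda_0$ all come from its block on $W$. By Theorem \ref{thm:dist} for $\tilde A$, the eigenvalue counting measure of this block, divided by $\nu_n$, converges vaguely to the image of $\one_Wm$ under $f$. The total masses converge as well, so the convergence is weak. Using the portmanteau theorem and letting $\delta\to0$, we get
\[
\int\one_W\one_{\{f<\lambda\}}\,\mathrm dm\le\liminf_n\beta_n(A,\lambda)\le\limsup_n\beta_n(A,\lambda)\le\int\one_W\one_{\{f\le\lambda\}}\,\mathrm dm .
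\]
Let $W$ increase to $\R^d$. Finally, the upper bound with $W=U$ shows that $m(f<\lambda')\le\mu(U)$ for all $\lambda'<\lambda_0$, which gives finiteness.
\end{proof}

\begin{cor}\label{cor:weyl}
Let $\Omega$ be measurable, with $0<\Ld(\Omega)\le\infty$, and take a uniform grid as in Proposition \ref{prop:uniform}. Let $0\le\phi\in L^2([-\pi,\pi]^d)$, and let $V:\R^d\to\R$ be Borel and continuous at a.e.\ point of $\Omega$. If $\lambda<\liminf_{|\bfx|\to\infty}V(\bfx)$ and $m(\phi+V=\lambda)=0$, then
\[
\frac{\#\{j\mid\lambda_j(T_n(\phi)+D_n(V))\le\lambda\}}{N(\bfn)}\to\frac{1}{(2\pi)^d}\int_{\Omega\times[-\pi,\pi]^d}\one_{\{\phi(\bftheta)+V(\bfx)\le\lambda\}}\,\mathrm d\bfx\,\mathrm d\bftheta .
\]
\end{cor}
\begin{proof}
By Example \ref{ex:gen} and Proposition \ref{prop:toep}, $T(\phi)+D(V)\sloc\phi+V$. Choose $\lambda_0>\lambda$ and $t$ such that $V\ge\lambda_0$ outside $U_t$. Since $T_n(\phi)\ge0$, Theorem \ref{thm:weyl} applies.
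\end{proof}

For $\phi(\bftheta)=(\sum_l(2-2\cos\theta_l))^{\alpha}$ with $\alpha>0$, and $\bfn=(n,\dots,n)$, these matrices discretize $n^{-2\alpha}(-\Delta)^\alpha+V$ on $\Omega$ with zero exterior condition. The limit does not depend on the speed of the truncation radii. For smooth symbols on the whole lattice, Weyl laws of this type are known from semiclassical analysis \cite{Ka}, also with remainder estimates \cite{KRR}. Corollary \ref{cor:weyl} gives no remainder, but it allows rough symbols and arbitrary measurable domains.

\section{Conclusions and open problems}\label{sec:final}

We have shown that the algebra and isometry theorems of \cite{AS} hold on every admissible grid, and hence on every measurable set of positive measure. When mass escapes to infinity, the price is a localized distance and a rank condition. The following questions remain open.

\begin{enumerate}
\item[(a)] The algebra $\G^+$ is the largest one in the sense of Theorem \ref{thm:max}, but it need not be stable under inversion. We do not know how to describe the maximal algebras between $\G$ and $\G^+$ that are stable under pseudo-inversion for a.e.\ non-zero symbols.
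\item[(b)] By Theorem \ref{thm:nec}, grids violating (G2), such as domains perforated at the scale of the mesh, admit no scalar calculus of the present kind. It would be natural to look for one with matrix-valued or operator-valued symbols.
\item[(c)] A remainder estimate in Theorem \ref{thm:weyl} would call for quantitative versions of (G1) and (G2).
\end{enumerate}

\end{document}
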